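# Dynamic Independent Component/Vector Extraction from Short Blocks: Exact Minimax Accuracy and Attainability of the Cramér-Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind extraction of a moving source by a time-invariant beamformer is analyzed when the number of blocks, and hence of mixing parameters, grows with the amount of data. One-unit FastDIVA is known to be asymptotically efficient for a fixed number of long blocks. Its analysis is extended here to arbitrary relations between the number and the length of the blocks. For each fixed block length of at least three, the minimax ratio of the interference-to-signal ratio to the Cramér-Rao bound is computed exactly, together with the optimum nonlinearity. Three samples per block suffice for the parametric rate with every non-Gaussian source of finite variance and Fisher information, for any number of sensors. The Cramér-Rao bound is uniformly attainable if and only if the block length tends to infinity, however slowly. The results cover real-valued and complex-valued signals and joint extraction from several mixtures.

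**Index Terms:** Blind Source Extraction, Independent Vector Analysis, Moving Sources, Incidental Parameters, Minimax Bounds

## I. Introduction

Blind Source Extraction recovers one source of interest (SOI) from signals observed on $d$ sensors. For a moving SOI, the $N$ samples can be divided into $T$ blocks of length $n$, and a sample from the $t$th block is written as

$$\mathbf x^t=\mathbf a^t s^t+\text{background}.\tag{1}$$

In the Constant Separating Vector (CSV) model, $\mathbf a^t$ and the signal powers depend on $t$, but a single beamformer extracts the SOI from all blocks.

Koldovský, Kautský, Tichavský, Čmejla and Málek [1] proposed the FastDIVA algorithm for this model. They computed its interference-to-signal ratio (ISR) for fixed $T$ and $n\to\infty$. With the true score function, this ISR equals the Cramér-Rao lower bound (CRLB) derived in [2] for a Gaussian background. Later work added sources that are nonstationary within blocks [3], [4] and parametric trajectories of $\mathbf a^t$ [5]. To our knowledge, attainability of these bounds has been studied only for a fixed number of blocks.

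Fast motion calls for short blocks, and the CRLB charges nothing for them: it is proportional to $1/N$ whatever $n$ is. However, the number of unknowns then grows with $N$, which is the incidental parameter problem of Neyman and Scott [6]. Many short blocks were considered by Bachoc et al. [7], who proved asymptotic normality of a second-order method for a static mixture of Gaussian signals.

This paper makes two contributions. First, we extend the performance analysis of [1] to arbitrary $n$ and $T\to\infty$. Second, as the main result, we determine the best worst-case accuracy of any estimator at a given block length. This shows exactly when the CRLB can be attained. For example, for a complex Laplacean SOI and blocks of two samples, the best ISR that can be guaranteed is $2/(10-3\pi)\approx3.48$ times the CRLB, for every $d$.

Several tools are borrowed. Estimating functions for source separation come from [8], [9]. Removing a scale by invariant integration goes back to Pitman [10] and has been applied to incidental parameters in, e.g., [11], [12]. Treating incidental parameters as random is classical [13]. The characterization of the Gaussian law in Appendix B is in the spirit of Kotlarski [14].

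Section II formulates the problem, and Section III introduces the estimators. Section IV contains their analysis and the minimax result. A closed-form example follows in Section V, and Section VI concludes the paper.

### Nomenclature and conventions

The scalar field $\mathbb F$ is $\mathbb R$ ($\beta=1$) or $\mathbb C$ ($\beta=2$), and $m=d-1\ge1$. Partial derivatives are in the Wirtinger sense, while $D$ is the real differential. Complex Gaussian variables are circular. Indices $k,l$ denote datasets, $t$ blocks, and $i,j$ samples. The average over blocks is $\langle\cdot\rangle_t$.

For a data matrix $\mathbf Y$, $\mathbf Y_i$ is its $i$th row, $\mathbf y^k$ its $k$th column, $\|\mathbf Y\|$ its Frobenius norm, and $\|\mathbf Y\|_\infty=\max_i\|\mathbf Y_i\|$. Differentials carry the operator norm. "UI" means uniformly integrable over all indices, including $N$. The number of sensors $d$ and of datasets $K$ are fixed.

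## II. Problem Formulation

Let $\mathbf X^{k,t}=[\mathbf x_1^{k,t},\mathbf X_2^{k,t}]$ be the $n\times d$ matrix whose rows are the conjugate-transposed samples of block $t$ in dataset $k$, where $\mathbf x_1^{k,t}$ is its first column. We fix the scale of the separating vectors by $\mathbf w^k=[1;\mathbf h^k]$ and put $\mathbf h=\{\mathbf h^k\}_k$. The outputs $\mathbf X^{k,t}\mathbf w^k$ form the columns of an $n\times K$ matrix $\mathbf Y^t(\mathbf h)$.

The CSV model with true parameter $\mathbf h_0$ reads

$$\mathbf x_1^{k,t}+\mathbf X_2^{k,t}\mathbf h_0^k=\mathbf s^{k,t},\qquad \mathbf X_2^{k,t}=\mathbf s^{k,t}(\mathbf g^{k,t})^H+\mathbf Z^{k,t}.\tag{2}$$

Here $\mathbf s^{k,t}$ holds the conjugated SOI samples, $\mathbf g^{k,t}$ is the lower part of the mixing vector, and $\mathbf Z^{k,t}$ is the background. The matrices $\mathbf S^t$, $\mathbf Z^t$ and $\mathbf X_2^t$ are the concatenations over $k$.

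Let $(\sigma^{k,t})^2$ be the SOI variance and $\mathbf C^{k,t}$ the background covariance. An estimate with error $\mathbf e=\hat{\mathbf h}^k-\mathbf h_0^k$ has

$$\mathrm{ISR}^k=\frac{\mathbf e^H\langle\mathbf C^{k,t}\rangle_t\,\mathbf e}{\langle(\sigma^{k,t})^2|1+(\mathbf g^{k,t})^H\mathbf e|^2\rangle_t}.\tag{3}$$

As in [1], [2], the problem is local: an initial guess determines which source is the SOI.

## III. Proposed Estimators

### A. Statistical model

The block length, parameters and distributions may depend on $N$, subject to the following conditions.

**(A1)** The blocks are independent. The matrices $\mathbf S^t$ and $\mathbf Z^t$ are independent, and each has i.i.d. zero-mean rows. A row $(\mathbf z^{k,t})^H$ of $\mathbf Z^{k,t}$ satisfies $\mathrm E[\mathbf z^{k,t}(\mathbf z^{l,t})^H]=\delta_{kl}\mathbf C^{k,t}$. In the complex case, also $\mathrm E[\mathbf z^{k,t}(\mathbf z^{l,t})^T]=\mathbf 0$.

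**(A2)** For a constant $M$, $\|\mathbf g^{k,t}\|\le M$, and $\sigma^{k,t}$ and the eigenvalues of $\mathbf C^{k,t}$ lie in $[1/M,M]$. The variables $\|\mathbf S_i^t\|^2$ and $\|\mathbf Z_i^t\|^2$ are UI.

### B. Estimating equations

We use nonlinearities that act on a whole block. A *field* is a map $\mathbf v=[\mathbf v^1,\dots,\mathbf v^K]$ from an open subset of $\mathbb F^{n\times K}$ to $\mathbb F^{n\times K}$ such that

$$(\mathbf y^k)^H\mathbf v^k(\mathbf Y)=0.\tag{4}$$

The estimate is a zero of $\mathbf G=\{\mathbf G^k\}_k$, where

$$\mathbf G^k(\mathbf h)=\frac1N\sum_{t=1}^T(\mathbf X_2^{k,t})^H\mathbf v^k(\mathbf Y^t(\mathbf h)).\tag{5}$$

By (2) and (4), the $t$th term at $\mathbf h_0$ is $(\mathbf Z^{k,t})^H\mathbf v^k(\mathbf S^t)$. Its mean is exactly zero, so no bias accumulates over the blocks.

A $C^1$ field is *admissible* with bound $\Lambda=\Lambda(\mathbf Y)>0$ if, whenever $\Lambda\|\boldsymbol\Delta\|_\infty\le1$, the point $\mathbf Y+\boldsymbol\Delta$ lies in its domain and

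$$\|\mathbf v(\mathbf Y)\|\le\sqrt n\Lambda,\quad \|D\mathbf v(\mathbf Y)\|\le\Lambda^2,\quad \|D\mathbf v(\mathbf Y+\boldsymbol\Delta)-D\mathbf v(\mathbf Y)\|\le\Lambda^3\|\boldsymbol\Delta\|_\infty .\tag{6}$$

**(A3)** The field is admissible, $\mathbf S^t$ is almost surely in its domain, and $\Lambda(\mathbf S^t)^2(1+\|\mathbf S^t_i\|^2)$ is UI.

For fixed $n$, every smooth compactly supported field satisfies (A3) with a constant $\Lambda$.

### C. Relationship to one-unit FastDIVA

Let $\hat\sigma^k=\|\mathbf y^k\|/\sqrt n$ and $\bar{\mathbf y}^k=\mathbf y^k/\hat\sigma^k$. Let $\boldsymbol\Phi^k$ have entries $\phi_k(\bar{\mathbf Y}_i)$, where $\phi_k$ is the nonlinearity of [1] with its argument conjugated. Put $\hat\nu^k=(\bar{\mathbf y}^k)^H\boldsymbol\Phi^k/n$ and

$$\mathbf v^k(\mathbf Y)=\frac1{\hat\sigma^k}\left(\frac{\boldsymbol\Phi^k}{\hat\nu^k}-\bar{\mathbf y}^k\right).\tag{7}$$

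The FastDIVA gradient is $-N^{-1}\sum_t(\mathbf X^{k,t})^H\mathbf v^k$, and it is orthogonal to $[1;\mathbf h^k]$. The stationary points of FastDIVA are therefore the zeros of (5) with the field (7).

**Proposition 1.** *Let $\phi_k$ be $C^2$, with $\|D\phi_k(\mathbf u)\|+(1+\|\mathbf u\|)\|D^2\phi_k(\mathbf u)\|$ bounded.*

*(a) The field (7) is admissible with $\Lambda=\mathrm{const}\cdot\varrho\eta$, where $\varrho=\max_k1/\hat\sigma^k$, $\eta=1+\max_k1/|\hat\nu^k|$, and the constant does not depend on $n$.*

*(b) Take $\phi_k(\mathbf u)=u_k/(1+\|\mathbf u\|^2)$, as in [1]. Let the marginal pdfs and the 11th absolute moments of the SOI be uniformly bounded. Then (A3) holds for arbitrary $T$ and $n$ with $\beta(n-1)\ge3$. For $K=1$, $\beta n\ge3$ suffices.*

*Proof:* See Appendix A.

### D. Optimum nonlinearity

To discuss efficiency, we give the SOI a fixed shape and an unknown gain in each block.

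**(A4)** $\mathbf S^t=\boldsymbol\Xi^t\operatorname{diag}(c^{1,t},\dots,c^{K,t})$, where $c^{k,t}\in\mathbb F$ and $|c^{k,t}|=\sigma^{k,t}$. The rows of $\boldsymbol\Xi^t$ have a fixed pdf $f$ with unit variances and finite Fisher information, i.e., $\sqrt f\in H^1$.

The pdf need not be symmetric or circular. Let $\psi_k=-\partial\log f/\partial y_k^*$ and $\kappa^k=\mathrm E|\psi_k|^2$. Integration by parts gives $\mathrm E[\xi_k^*\psi_k]=1$ for the $k$th entry $\xi_k$ of a row, so $\kappa^k-1=\mathrm E|\psi_k-\xi_k|^2$. Thus $\kappa^k=1$ exactly when $\xi_k$ is Gaussian and independent of the other entries.

Let $p(\mathbf Y)=\prod_if(\mathbf Y_i)$, and let $\boldsymbol\Psi^k(\mathbf Y)$ have entries $\psi_k(\mathbf Y_i)$. Let $\boldsymbol\Pi^k$ be the projector onto the orthogonal complement of $\mathbf y^k$. For $\beta n\ge3$, Hardy's inequality gives

$$\mathrm E\|\boldsymbol\xi^k\|^{-2}\le\frac4{(\beta n-2)^2}\int\|\nabla\sqrt p\|^2<\infty.\tag{8}$$

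Let $\mathcal V^k$ be the space of measurable maps $\mathbf v^k$ that satisfy (4), have $\mathrm E\|\mathbf v^k(\boldsymbol\Xi)\|^2<\infty$, and are equivariant:

$$\mathbf v^k(\mathbf Y\operatorname{diag}\mathbf c)=\mathbf v^k(\mathbf Y)/c_k^*,\qquad \mathbf c\in(\mathbb F\setminus\{0\})^K.\tag{9}$$

Write $\boldsymbol\Xi=\mathbf U\operatorname{diag}\mathbf r$, where the columns of $\mathbf U$ have unit norms and positive first entries. Define

$$\mathbf v_o^k(\mathbf U)=\boldsymbol\Pi^k\,\frac{\mathrm E[\boldsymbol\Psi^k(\boldsymbol\Xi)/r_k\mid\mathbf U]}{\mathrm E[|r_k|^{-2}\mid\mathbf U]},\qquad J_n^k=\mathrm E\|\mathbf v_o^k(\boldsymbol\Xi)\|^2,\tag{10}$$

where $\mathbf v_o^k$ is extended by (9). Conditioning on $\mathbf U$ shows that $\mathbf v_o^k(\boldsymbol\Xi)$ is the orthogonal projection of $\boldsymbol\Psi^k(\boldsymbol\Xi)$ onto $\mathcal V^k$ in $L^2$. In polar coordinates, (10) becomes

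$$\mathbf v_o^k(\mathbf Y)=\boldsymbol\Pi^k\frac{\int c_k^*\,\boldsymbol\Psi^k(\mathbf Y\operatorname{diag}\mathbf c)\,\omega\,d\mathbf c}{\int\omega\,d\mathbf c},\qquad \omega=\frac{p(\mathbf Y\operatorname{diag}\mathbf c)}{|c_k|^2}\prod_l|c_l|^{\beta(n-1)}.\tag{11}$$

We will see that $J_n^k$ is the information one block really carries, whereas the CRLB credits it with $n(\kappa^k-1)$.

**Proposition 2.** *Let (A4) hold and $\beta n\ge3$.*

*(a) $J_n^k\le n(\kappa^k-1)$, and the inequality is strict if $\kappa^k>1$.*

*(b) If $\kappa^k>1$ and $n\ge3$, then $J_n^k>0$.*

*(c) $J_n^k/n\to\kappa^k-1$ as $n\to\infty$.*

*Proof:* See Appendix B.

## IV. Performance Analysis

### A. Accuracy for an arbitrary block length

For a given field, define

$$\mu^{k,t}=\frac1n\mathrm E\sum_{i=1}^n\frac{\partial v_i^k}{\partial y_i^k}(\mathbf S^t),\qquad \tau^{k,t}=\frac1n\mathrm E\|\mathbf v^k(\mathbf S^t)\|^2,\tag{12}$$

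and put $\mathbf H^k=\langle\mu^{k,t}\mathbf C^{k,t}\rangle_t$ and $\boldsymbol\Sigma^k=\langle\tau^{k,t}\mathbf C^{k,t}\rangle_t$. Limit laws are understood along any subsequence on which the block averages involved converge.

**Proposition 3.** *Let (A1) and (A2) hold.*

*(a) Assume (A3), let $(\mathbf H^k)^{-1}$ be bounded for all $k$, and let $T\to\infty$ with $n$ arbitrary. There is a sequence $B_N\to\infty$ such that, with probability tending to one, $\mathbf G$ has exactly one zero $\hat{\mathbf h}$ within distance $B_N/\sqrt N$ of $\mathbf h_0$. The error $\sqrt N(\hat{\mathbf h}^k-\mathbf h_0^k)$ is asymptotically zero-mean Gaussian with covariance $(\mathbf H^k)^{-1}\boldsymbol\Sigma^k(\mathbf H^k)^{-H}$. The limit law of $N\cdot\mathrm{ISR}^k$ has mean*

$$\operatorname{tr}\left[\frac{\langle\mathbf C^{k,t}\rangle_t}{\langle(\sigma^{k,t})^2\rangle_t}(\mathbf H^k)^{-1}\boldsymbol\Sigma^k(\mathbf H^k)^{-H}\right].\tag{13}$$

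*(b) If, in addition, $n$ and $\mathbf v$ are fixed and $\mathbf v$ is smooth and compactly supported, uniqueness holds in a ball of fixed radius $\delta_0$. The radius depends only on $\mathbf v$ and on the bounds in the assumptions.*

*(c) Take the field (7) with $\phi_k$ as in Proposition 1. Let $\nu^{k,t}$, $\rho^{k,t}$ and $\varphi^{k,t}$ be the means of $u_k^*\phi_k$, $\partial\phi_k/\partial u_k$ and $|\phi_k|^2$ at the normalized SOI sample $\mathbf u$. Suppose that $n\to\infty$, that $|\nu^{k,t}|$ is bounded away from zero, and that either (A3) holds or $T$ is bounded. Then the conclusions of (a) hold with*

$$\mu^{k,t}=\frac{\rho^{k,t}-\nu^{k,t}}{\nu^{k,t}(\sigma^{k,t})^2},\qquad \tau^{k,t}=\frac{\varphi^{k,t}-|\nu^{k,t}|^2}{|\nu^{k,t}|^2(\sigma^{k,t})^2},\tag{14}$$

*provided that the resulting $(\mathbf H^k)^{-1}$ are bounded.*

*Proof:* See Appendix C.

Substituting (14) into (13) gives the ISR formula of [1]. That formula thus remains valid however fast $T$ grows relative to $n\to\infty$. For bounded $n$, (12) must be used instead. Nothing requires $n\ge d$, so all sample covariance matrices of the blocks may be singular.

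### B. Exact minimax accuracy

Under (A4), the choice $\phi_k=\psi_k$ in (13) and (14) gives the ISR

$$\mathrm{CRLB}^k=\frac1{N(\kappa^k-1)}\operatorname{tr}\left[\frac{\langle\mathbf C^{k,t}\rangle_t}{\langle(\sigma^{k,t})^2\rangle_t}\left\langle\frac{\mathbf C^{k,t}}{(\sigma^{k,t})^2}\right\rangle_t^{-1}\right].\tag{15}$$

For $K=1$, this is the bound of [2]. We keep its name for all $K$.

Let $\mathcal M(M,\delta)$ be the set of mixtures that obey (A1), (A2) and (A4) with a given $f$, a Gaussian background and $\|\mathbf h_0\|\le\delta$. Along a sequence of pairs $(n,T)$ with $N\to\infty$, define

$$R^k=\lim_{M\to\infty}\lim_{\delta\to0}\limsup_{N\to\infty}\ \inf_{\hat{\mathbf h}}\sup_{\mathcal M(M,\delta)}\mathrm E\min\left\{\frac{\mathrm{ISR}^k}{\mathrm{CRLB}^k},\,M\right\}.\tag{16}$$

The infimum runs over all estimators, biased or not, and they may know $f$, $M$ and $\delta$. We call the CRLB *uniformly attainable* if $R^k\le1$.

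**Proposition 4 (main result).**

*(a) Fix $n$ with $\beta n\ge3$, and let $J_n^l>0$ for all $l$. For $n\ge3$, this means just that $\kappa^l>1$ for all $l$. Then*

$$\boxed{R^k=\frac{n(\kappa^k-1)}{J_n^k}}\tag{17}$$

*and $1<R^k<\infty$. The same value results with $\liminf$ in (16).*

*(b) Let $\kappa^l>1$ for all $l$, and let $n\ge3$ depend arbitrarily on $N$. The CRLB is uniformly attainable if and only if $n\to\infty$.*

*Proof:* See Appendix D.

The upper bound in (17) comes from (5) with smooth approximations of $\mathbf v_o$, and it does not use Gaussianity of the background. If $K=1$ and $\mathbf v_o$ is $C^2$ away from the origin, no approximation is needed. In that case, (A3) holds with $\Lambda=\mathrm{const}/\|\mathbf y\|$ by (8), and $\mu^t=\tau^t=J_n/(n(\sigma^t)^2)$. The ratio (17) is then attained for every sequence of mixing parameters obeying (A2).

## V. Analytical Example

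Consider $K=1$ and the complex Generalized Gaussian pdf $f(y)\propto\exp(-b|y|^{2\alpha})$ used in the experiments of [1]. Here $\kappa=\alpha^2\Gamma(2/\alpha)/\Gamma(1/\alpha)^2$.

In (11), we have $c^*\boldsymbol\Psi(c\mathbf y)=|c|^{2\alpha}\boldsymbol\Psi(\mathbf y)$. Under the weight $\omega$, the variable $b|c|^{2\alpha}\sum_i|y_i|^{2\alpha}$ is Gamma distributed with shape $(n-1)/\alpha$. Hence

$$\mathbf v_o(\mathbf y)=(n-1)\left(\frac{\boldsymbol\Psi(\mathbf y)}{\mathbf y^H\boldsymbol\Psi(\mathbf y)}-\frac{\mathbf y}{\|\mathbf y\|^2}\right).\tag{18}$$

This is a multiple of (7) with $\phi=\psi$, and it is $C^2$ away from the origin for $\alpha>3/2$. For these sources, matched FastDIVA is exactly minimax at every $n\ge3$, although it does not reach the CRLB.

For any $\alpha>0$, the variable $\boldsymbol\xi^H\boldsymbol\Psi/\alpha$ is Gamma distributed with shape $n/\alpha$ and is independent of the direction of $\boldsymbol\xi$. Moreover, $\|\boldsymbol\Psi\|^2$ is its $(2-1/\alpha)$th power times a function of that direction. Since $\mathrm E\|\boldsymbol\Psi\|^2=n\kappa$,

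$$J_n=\frac{n(n-1)\kappa}{n-1+\alpha}-(n-1)^2\,\mathrm E\|\boldsymbol\xi\|^{-2}.\tag{19}$$

For the Gaussian case $\alpha=1$, this vanishes. For $\alpha=1/2$ and $n=2$, we have $\kappa=3/2$ and

$$\mathrm E\|\boldsymbol\xi\|^{-2}=\int_0^1\frac{6x(1-x)}{x^2+(1-x)^2}\,dx=\frac{3\pi}2-3.$$

Therefore $J_2=5-3\pi/2$ and $R=2/(10-3\pi)$, an unavoidable loss of 5.4 dB.

## VI. Conclusions

We have determined the price of short blocks in the CSV model. The rate $1/N$ of the ISR survives with three samples per block. The constant exceeds the CRLB by exactly the factor (17) in the minimax sense, and this factor tends to one as the blocks become longer. The efficiency established in [1] for fixed $T$ thus extends precisely to the regimes with $n\to\infty$.

Like the analysis in [1], ours is local and concerns stationary points rather than the convergence of a particular iteration. The optimum field also depends on $f$. Its estimation from data and the question of global uniqueness are not treated here.

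## Appendix A: Proof of Proposition 1

**(a)** Constants depend only on $K$ and the $\phi_k$. Differentiating the normalization gives

$$\|D\bar{\mathbf Y}[\boldsymbol\Delta]\|=O(\varrho\|\boldsymbol\Delta\|),\qquad \|(D\bar{\mathbf Y}[\boldsymbol\Delta])_i\|=O\big(\varrho(1+\|\bar{\mathbf Y}_i\|)\|\boldsymbol\Delta\|_\infty\big),$$

and $\|D^2\bar{\mathbf Y}[\boldsymbol\Delta,\boldsymbol\Delta']\|=O(\varrho^2\|\boldsymbol\Delta\|\|\boldsymbol\Delta'\|/\sqrt n)$. The factor $1+\|\bar{\mathbf Y}_i\|$ is absorbed by the bound on $D^2\phi_k$, and $\|\boldsymbol\Delta\|\le\sqrt n\|\boldsymbol\Delta\|_\infty$. Hence each of the maps $F=\bar{\mathbf y}^k,\ \boldsymbol\Phi^k,\ \sqrt n\hat\nu^k$ satisfies

$$\|F\|=O(\sqrt n),\quad\|DF\|=O(\varrho),\quad\|D^2F[\boldsymbol\Delta,\boldsymbol\Delta']\|=O(\varrho^2\|\boldsymbol\Delta\|_\infty\|\boldsymbol\Delta'\|).$$

The map $\sqrt n/\hat\sigma^k$ satisfies the same bounds with an extra factor $\varrho$. By the product and quotient rules,

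$$\|\mathbf v\|=O(\sqrt n\varrho\eta),\quad\|D\mathbf v\|=O(\varrho^2\eta^2),\quad\|D^2\mathbf v[\boldsymbol\Delta,\cdot]\|=O(\varrho^3\eta^3\|\boldsymbol\Delta\|_\infty).$$

If $\varrho\eta\|\boldsymbol\Delta\|_\infty$ is below a small constant, $\hat\sigma^k$ and $|\hat\nu^k|$ change by at most a factor of two between $\mathbf Y$ and $\mathbf Y+\boldsymbol\Delta$. Integration along this segment gives (6).

**(b)** Let $m_4=n^{-1}\sum_i\|\mathbf S_i\|^4$. Jensen's inequality with weights $|\bar y_i^k|^2/n$ gives

$$1/\hat\nu^k\le1+\frac1n\sum_i|\bar y_i^k|^2\|\bar{\mathbf Y}_i\|^2\le1+\min\{Kn,\ \varrho^4m_4\}.$$

For $n\le221$, it follows that $\Lambda^2=O(\sum_k\|\mathbf s^k\|^{-2})$. A vector of real dimension at least three with a bounded pdf has a bounded inverse moment of order $5/2$. For $K=1$, this proves the claim, because $\Lambda^2|s_i|^2$ is bounded. For $K>1$, omit the $i$th sample from $\|\mathbf s^k\|$. Then $\Lambda^2(1+\|\mathbf S_i\|^2)$ is dominated by a product of two independent UI variables, which is UI.

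For $n>221$, $\mathrm E\varrho^{220}$ is bounded. To see this, split the block into groups of 221 samples and use the convexity of $x^{-110}$. Now

$$\Lambda^2(1+\|\mathbf S_i\|^2)=O\big((1+\varrho)^{10}(1+m_4)^2(1+\|\mathbf S_i\|^2)\big).$$

The three factors are bounded in $L^{22}$, $L^{11/8}$ and $L^{11/2}$, respectively. By Hölder's inequality, the product is bounded in $L^{22/21}$, so it is UI. ∎

## Appendix B: Proof of Proposition 2

We omit the superscript $k$ and evaluate $\boldsymbol\Psi$ and $\boldsymbol\Pi$ at $\boldsymbol\Xi$.

**(a)** The map $\mathbf v_o$ is also the projection of $\boldsymbol\Pi\boldsymbol\Psi=\boldsymbol\Pi(\boldsymbol\Psi-\boldsymbol\xi)$ onto $\mathcal V$. Therefore

$$J_n\le\mathrm E\|\boldsymbol\Pi\boldsymbol\Psi\|^2=n(\kappa-1)-\mathrm E\frac{|\boldsymbol\xi^H(\boldsymbol\Psi-\boldsymbol\xi)|^2}{\|\boldsymbol\xi\|^2}.$$

If the last term vanishes, the i.i.d. variables $\xi_i^*(\Psi_i-\xi_i)$ sum to zero almost surely. Each of them is then zero, so $\kappa=1$.

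**(b)** Suppose that $J_n=0$. Let $\tilde P$ be the law of $\boldsymbol\Xi$ reweighted by $\|\boldsymbol\xi\|^{-2}$ and normalized, which is possible by (8).

*Step 1: rotational invariance.* Let $b(\mathbf Y)$ be a smooth real function of the lines spanned by the columns of $\mathbf Y$, and let $\mathbf A^H=-\mathbf A$. Let $b_\theta$ be $b$ with the $k$th column $\mathbf y$ replaced by $e^{\theta\mathbf A}\mathbf y$. Put

$$\mathbf W=b_\theta\,\mathbf A\mathbf y/\|\mathbf y\|^2 .$$

Its real divergence in $\mathbf y$ is $\|\mathbf y\|^{-2}\,db_\theta/d\theta$. The component $(\mathbf I-\boldsymbol\Pi)\mathbf W$ is zero in the real case. In the complex case, it is $\mathrm i\mathbf y$ times a real phase-invariant function, so its divergence is zero.

Since $\boldsymbol\Pi\mathbf W\in\mathcal V$, integration by parts gives

$$\frac d{d\theta}\mathrm E\big[\|\boldsymbol\xi\|^{-2}b_\theta\big]=\beta\Re\,\mathrm E[\boldsymbol\Psi^H\boldsymbol\Pi\mathbf W]=\beta\Re\,\mathrm E[\mathbf v_o^H\boldsymbol\Pi\mathbf W]=0.$$

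The singularity at the origin is handled by a radial cutoff and (8). The groups $SO(n)$ and $U(n)$ act transitively on lines. Hence, under $\tilde P$, the $k$th line is uniform and independent of the other lines.

*Step 2: factorization.* Write a row of $\boldsymbol\Xi$ as $(a,\mathbf b)$, where $a$ is its $k$th entry. For unitary characters $\chi$ of $\mathbb F\setminus\{0\}$ and $\vartheta$ of $(\mathbb F\setminus\{0\})^{K-1}$, put

$$F(\chi,\vartheta)=\mathrm E\big[|a|^{-2/n}\chi(a)\vartheta(\mathbf b)\big].$$

This is finite. Indeed, $\prod_i|a_i|^{-2/n}$ is $\|\boldsymbol\xi\|^{-2}$ times a function of the $k$th line, and that function is integrable under the uniform law because $2/n<1$.

Let $F_0(\chi)=\mathrm E[|a|^{-2/n}\chi(a)]$ for a standard Gaussian $a$. For radial characters $\chi=|\cdot|^{\mathrm i\theta}$, it is nonzero, since the Gamma function has no zeros. For all other characters, it vanishes.

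If $\chi_1\chi_2\chi_3=1$, then $\chi_1(a_1)\chi_2(a_2)\chi_3(a_3)$ depends only on the $k$th line, while $\vartheta(\mathbf b_1)\vartheta^*(\mathbf b_2)$ depends only on the other lines. Multiply both by $\prod_i|a_i|^{-2/n}$ and take the expectation. Independence of the rows and Step 1 give

$$F(\chi_1,\vartheta)F(\chi_2,\vartheta^*)F(\chi_3,1)=A(\vartheta)F_0(\chi_1)F_0(\chi_2)F_0(\chi_3),\tag{20}$$

where $A(\vartheta)$ does not depend on the $\chi_j$ and $A(1)>0$.

Put $Q(\theta)=F(|\cdot|^{\mathrm i\theta},1)/F_0(|\cdot|^{\mathrm i\theta})$. By (20), $Q(\theta_1)Q(\theta_2)Q(-\theta_1-\theta_2)=A(1)$, and hence $Q(\theta_1)Q(\theta_2)=Q(0)Q(\theta_1+\theta_2)$. Since $Q$ is continuous and $Q(-\theta)=Q(\theta)^*$, we get $Q(\theta)=Q(0)\lambda^{\mathrm i\theta}$ for some $\lambda>0$.

The triple $(\chi,\chi^*,1)$ in (20) shows that $F(\chi,\vartheta)=0$ whenever $\chi$ is not radial or $A(\vartheta)=0$. In the remaining case, the triple $(\chi,1,\chi^*)$ shows that $F(\chi,\vartheta)$ equals $\lambda^{\mathrm i\theta}F_0(\chi)$ times a factor that depends only on $\vartheta$.

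By uniqueness of the Fourier transform on the multiplicative group, $a$ is Gaussian and independent of $\mathbf b$. Thus $\kappa=1$.

**(c)** Let $\mathcal G$ be the compact group of componentwise phase changes (sign changes in the real case) that preserve $f$. Choose a continuous compactly supported $\phi$ with $\mathrm E|\phi-\psi|^2\le\varepsilon$. For $\boldsymbol\gamma\in\mathcal G$, we have $\psi(\mathbf u\operatorname{diag}\boldsymbol\gamma)=\psi(\mathbf u)/\gamma_k^*$. After averaging over $\mathcal G$, we may assume the same of $\phi$.

Define gains $\hat{\mathbf c}(\mathbf Y)$ with $|\hat c_l|=\|\mathbf y^l\|/\sqrt n$. Their phases minimize the bounded-Lipschitz distance between $f$ and the empirical law of the rows of $\mathbf Y(\operatorname{diag}\hat{\mathbf c})^{-1}$. Select the minimizer measurably at the matrices $\mathbf U$ and extend it equivariantly. Let $\hat{\boldsymbol\Phi}$ have entries $\phi(\mathbf Y_i(\operatorname{diag}\hat{\mathbf c})^{-1})/\hat c_k^*$. Then $\boldsymbol\Pi\hat{\boldsymbol\Phi}\in\mathcal V$, so

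$$J_n\ge\mathrm E\|\boldsymbol\Pi\boldsymbol\Psi\|^2-\mathrm E\|\boldsymbol\Psi-\hat{\boldsymbol\Phi}\|^2.\tag{21}$$

At $\mathbf Y=\boldsymbol\Xi$, the law of large numbers and compactness give $\operatorname{dist}(\hat{\mathbf c},\mathcal G)\to0$ in probability. Consequently, $\max_i|\hat\Phi_i-\phi(\boldsymbol\Xi_i)|\to0$ in probability.

The square of this maximum is $O(1+n/\|\boldsymbol\xi\|^2)$, which is UI. Indeed, by convexity, $n/\|\boldsymbol\xi\|^2$ is at most a constant times an average of i.i.d. copies of $(|\xi_1|^2+|\xi_2|^2+|\xi_3|^2)^{-1}$, and this variable is integrable by (8). Hence the last term of (21) is at most $n(\varepsilon+o(1))$.

Finally, $\|\boldsymbol\Pi\boldsymbol\Psi\|^2/n\to\kappa-1$ almost surely. Fatou's lemma gives $\liminf J_n/n\ge\kappa-1-\varepsilon$, and (a) completes the proof. ∎

## Appendix C: Proof of Proposition 3

**(a)** Put $\Lambda_t=\Lambda(\mathbf S^t)$. Let $\hat\mu^{k,t}$ and $\hat\tau^{k,t}$ be the quantities (12) without the expectations. Both are bounded in modulus by $\Lambda_t^2$.

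The maximum of $N$ UI variables is $o_p(N)$, and independent UI variables obey the weak law of large numbers. The assumptions therefore give

$$\Big\langle\Lambda_t^2\Big(1+\tfrac{\|\mathbf S^t\|^2+\|\mathbf Z^t\|^2}n\Big)\Big\rangle_t=O_p(1),\qquad\max_t\Lambda_t(1+\|\mathbf S^t\|_\infty+\|\mathbf Z^t\|_\infty)=o_p(\sqrt N),\tag{22}$$

and, since $T\to\infty$,

$$\max_t\|\mathbf v(\mathbf S^t)\|_\infty=o_p(\sqrt N),\quad\langle\hat\mu^{k,t}\mathbf C^{k,t}\rangle_t=\mathbf H^k+o_p(1),\quad\langle\hat\tau^{k,t}\mathbf C^{k,t}\rangle_t=\boldsymbol\Sigma^k+o_p(1).\tag{23}$$

The integrability in (A3) and the condition $T\to\infty$ are used below only through (22) and (23).

*Step 1: the value at $\mathbf h_0$.* We have

$$\sqrt N\mathbf G^k(\mathbf h_0)=N^{-1/2}\sum_{t,i}\mathbf z_i^{k,t}v_i^k(\mathbf S^t).$$

Conditionally on the SOI, the terms are independent and centered. The covariance of the sum is $\langle\hat\tau^{k,t}\mathbf C^{k,t}\rangle_t$, and its pseudo-covariance is zero in the complex case. Lindeberg's condition holds in probability by (A2) and (23). The sum is thus asymptotically Gaussian with covariance $\boldsymbol\Sigma^k$.

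*Step 2: the derivative at $\mathbf h_0$.* A direction $\mathbf q$ perturbs $\mathbf S^t$ by $\boldsymbol\Delta_s+\boldsymbol\Delta_z$, whose $l$th columns are $\mathbf s^{l,t}(\mathbf g^{l,t})^H\mathbf q^l$ and $\mathbf Z^{l,t}\mathbf q^l$. Differentiating (4) gives $(\mathbf y^k)^HD\mathbf v^k[\boldsymbol\Delta]=-(\boldsymbol\Delta^k)^H\mathbf v^k$. With $t$ omitted, the contribution of one block to $N\,D\mathbf G^k(\mathbf h_0)[\mathbf q]$ is therefore

$$-\mathbf g^k(\mathbf q^k)^H(\mathbf Z^k)^H\mathbf v^k+(\mathbf Z^k)^HD\mathbf v^k[\boldsymbol\Delta_s]+(\mathbf Z^k)^HD\mathbf v^k[\boldsymbol\Delta_z].$$

Sum over $t$, divide by $N$, and condition on the SOI. The first two terms are centered. By (22), their variance is

$$O\Big(N^{-2}\sum_t(n\Lambda_t^2+\Lambda_t^4\|\mathbf S^t\|^2)\Big)=o_p(1).$$

By (A1), the third term has mean $\langle\hat\mu^{k,t}\mathbf C^{k,t}\rangle_t\mathbf q^k$. Its entries are quadratic forms in the background samples, and the coefficient matrix of block $t$ has operator norm $O(\Lambda_t^2/N)$.

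The products of distinct samples have total variance $O(N^{-2}\sum_tn\Lambda_t^4)=o_p(1)$. The remaining products form a weighted sum of independent UI variables, with largest weight $o_p(1)$ and total weight $O_p(1)$. By truncation, this sum differs from its conditional mean by $o_p(1)$. Hence

$$D\mathbf G(\mathbf h_0)=\mathbf H+o_p(1),\qquad\mathbf H=\operatorname{blkdiag}\{\mathbf H^k\}_k.$$

*Step 3: the zero.* Fix $B$ and let $\|\mathbf h-\mathbf h_0\|\le B/\sqrt N$. By (22), $\max_t\Lambda_t\|\mathbf Y^t(\mathbf h)-\mathbf S^t\|_\infty=o_p(1)$ uniformly in $\mathbf h$. Then (6) and (22) give

$$\sup_{\mathbf h}\|D\mathbf G(\mathbf h)-D\mathbf G(\mathbf h_0)\|\le o_p(1)\cdot\frac1N\sum_t\Lambda_t^2\|\mathbf X_2^t\|^2=o_p(1).$$

The same holds for $B=B_N\to\infty$ slowly enough. With probability tending to one, $\mathbf h\mapsto\mathbf h-\mathbf H^{-1}\mathbf G(\mathbf h)$ then maps the ball into itself with Lipschitz constant $o_p(1)$. Its unique fixed point satisfies

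$$\hat{\mathbf h}-\mathbf h_0=-\mathbf H^{-1}\mathbf G(\mathbf h_0)+o_p(N^{-1/2}).$$

Step 1 and (3) give the assertions.

**(b)** For $\|\mathbf h-\mathbf h_0\|\le\delta_0$,

$$\|D\mathbf G(\mathbf h)-D\mathbf G(\mathbf h_0)\|\le\mathrm{const}\cdot\big\langle\|\mathbf X_2^t\|^2\min\{1,\delta_0\|\mathbf X_2^t\|\}\big\rangle_t.$$

For small $\delta_0$, (A2) and the weak law make the right-hand side smaller than $1/(4\|\mathbf H^{-1}\|)$ with probability tending to one. By Step 2, $\mathbf G$ is then injective on the ball.

**(c)** The derivatives of the scalars $\hat\sigma^l$ and $\hat\nu^l$ contribute to $D\mathbf v$ an operator of real rank at most $3K$ and norm $O(\Lambda_t^2)$. With hats denoting sample averages and indices omitted,

$$\hat\mu=\frac{\hat\rho-\hat\nu}{\hat\nu\hat\sigma^2}+O(\Lambda_t^2/n),\qquad\hat\tau=\frac{\hat\varphi-|\hat\nu|^2}{|\hat\nu|^2\hat\sigma^2}.$$

The functions $\phi_k$ and $D\phi_k$ are Lipschitz. By (A2), the sample averages thus converge in probability, uniformly over the laws of the blocks. Hence $\hat\mu$ and $\hat\tau$ differ from (14) by $o_p(1)$.

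Under (A3), this convergence also holds in $L^1$, and (a) applies when $T\to\infty$. When $T$ is bounded, we have $\max_t\Lambda_t=O_p(1)$ and $\|\mathbf v(\mathbf S^t)\|_\infty=O_p(1)(1+\|\mathbf S^t\|_\infty)$. Then (22) and (23) hold directly, and Steps 1–3 apply. A general sequence is handled by passing to subsequences. ∎

## Appendix D: Proof of Proposition 4

We use two published results and one lemma.

**(T1)** [15, Theorem 7] If a model is differentiable in quadratic mean (DQM), so is the model for any measurable statistic. Its score is the conditional expectation of the original score given the statistic.

**(T2)** [16, Theorem 8.11] Suppose that $T$ i.i.d. observations follow a model that is DQM at $\mathbf q=\mathbf 0$ with nonsingular information $\mathcal I$. For any estimators and any bowl-shaped loss $\mathcal L$,

$$\sup_{I\text{ finite}}\liminf_{T\to\infty}\max_{\mathbf q\in I/\sqrt T}\mathrm E_{\mathbf q}\mathcal L\big(\sqrt T(\hat{\mathbf q}-\mathbf q)\big)\ge\int\mathcal L\,d\mathcal N(\mathbf 0,\mathcal I^{-1}).$$

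**Lemma.** *Let $V\in L^2$, and let $\epsilon_L$ be independent of $(V,W,\zeta)$ and uniform on a ball or cube dilated by $L$. Then $\mathrm E[V|W,\zeta+\epsilon_L]\to\mathrm E[V|W]$ in $L^2$ as $L\to\infty$.*

*Proof:* Conditional expectations are contractions, so we may assume that $V$ is bounded and $\mathrm E[V|W]=0$. Write the left-hand side as $F_L(W,\zeta+\epsilon_L)$, with $F_L$ uniformly bounded. The total variation distance between the laws of $(V,W,\zeta+\epsilon_L)$ and $(V,W,\epsilon_L)$ tends to zero. Therefore

$$\mathrm E\|F_L(W,\zeta+\epsilon_L)\|^2=\mathrm E[V^HF_L(W,\zeta+\epsilon_L)]=\mathrm E[V^HF_L(W,\epsilon_L)]+o(1)=o(1).\qquad∎$$

### Lower bound in (a)

*Step 1: a least favorable family.* In every dataset $l\ne k$, take $\mathbf h_0^l=\mathbf g^{l,t}=\mathbf 0$ and $\mathbf C^{l,t}=\mathbf I$. In each block, draw the following independently:

- a vector $\mathbf g$, uniform on the ball of radius $L'$;
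- the phases of $c_1,\dots,c_K$, uniform;
- $\log|c_l|$ for $l\ne k$, uniform on $[-L,L]$;
- $\log|c_k|$, with density proportional to $e^{2x}$ on $[-L,L]$.

Write $c=c_k$ and omit the superscript $k$. With a standard Gaussian $\mathbf Z$ and a small $\mathbf q\in\mathbb F^m$, generate the $k$th dataset by

$$\boldsymbol\xi'=\boldsymbol\xi-\frac{\mathbf Z\mathbf q}{c(1+\mathbf g^H\mathbf q)},\qquad\mathbf x_1=c\boldsymbol\xi',\qquad\mathbf X_2=\mathbf x_1\mathbf g^H+\mathbf Z.\tag{24}$$

Then

$$\mathbf x_1+\mathbf X_2\mathbf q=c(1+\mathbf g^H\mathbf q)\boldsymbol\xi,\qquad\mathbf X_2=c\boldsymbol\xi\mathbf g^H+\mathbf Z\left(\mathbf I-\frac{\mathbf q\mathbf g^H}{1+\mathbf g^H\mathbf q}\right).$$

Given the drawn parameters, this is the model (2) with $\mathbf h_0^k=\mathbf q$, gain $c(1+\mathbf g^H\mathbf q)$ and background covariance $\mathbf I+O(\|\mathbf q\|)$. It belongs to $\mathcal M(M,\delta)$ when $M$ is large in terms of $L$ and $L'$ and $\mathbf q$ is small. The supremum in (16) is at least the average over the drawn parameters, and under this average the blocks are i.i.d.

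*Step 2: its Fisher information.* Suppose first that $\mathbf c$, $\mathbf g$, $\mathbf Z$, $\boldsymbol\xi'$ and the other datasets are all observed. The parameter $\mathbf q$ then only translates the density $p$. Since $\sqrt p\in H^1$, its translates are differentiable and Lipschitz in $L^2$. By dominated convergence, the model is DQM at $\mathbf 0$ with score

$$\mathbf q\mapsto-\beta\Re(\boldsymbol\ell^H\mathbf q),\qquad\boldsymbol\ell=\mathbf Z^H\boldsymbol\Psi/c^*.$$

By (24), the actual data are a function of these variables that does not involve $\mathbf q$. By (T1), their model is DQM with $\boldsymbol\ell$ replaced by $\bar{\boldsymbol\ell}=\mathrm E[\boldsymbol\ell\mid\text{data}]$.

The law of $\bar{\boldsymbol\ell}$ is invariant under orthogonal (unitary) maps of $\mathbb F^m$. The real information matrix $\mathcal I$ is thus a multiple of the identity, and if it is nonzero,

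$$\operatorname{tr}\mathcal I^{-1}=m^2/\mathrm E\|\bar{\boldsymbol\ell}\|^2.\tag{25}$$

*Step 3: the limit $L'\to\infty$.* At $\mathbf q=\mathbf 0$, the data are equivalent to $\mathbf S$, $\boldsymbol\Pi\mathbf Z$ and $\mathbf g+\mathbf Z^H\mathbf s/\|\mathbf s\|^2$, together with the independent backgrounds of the other datasets. By the Lemma,

$$\bar{\boldsymbol\ell}\to\mathrm E[\boldsymbol\ell\mid\mathbf S,\boldsymbol\Pi\mathbf Z]=\mathbf Z^H\,\mathrm E[\boldsymbol\Pi\boldsymbol\Psi/c^*\mid\mathbf S]\quad\text{in }L^2.$$

The equality holds because, given $(\boldsymbol\Xi,\mathbf c)$, the part $(\mathbf I-\boldsymbol\Pi)\mathbf Z$ is centered and independent of $\boldsymbol\Pi\mathbf Z$, and the law of $\boldsymbol\Pi\mathbf Z$ depends only on $\mathbf S$. Consequently,

$$\mathrm E\|\bar{\boldsymbol\ell}\|^2\to m\,\mathrm E\big\|\mathrm E[\boldsymbol\Pi\boldsymbol\Psi/c^*\mid\mathbf S]\big\|^2.\tag{26}$$

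*Step 4: the limit $L\to\infty$.* Let $\tilde{\mathrm E}$ denote expectation after reweighting by $\|\mathbf s\|^{-2}=|r_kc|^{-2}$. The weight is a function of $\mathbf S$, so conditional expectations given $\mathbf S$ are unchanged. Since $r_kc$ is also a function of $\mathbf S$,

$$\mathrm E\big\|\mathrm E[\boldsymbol\Pi\boldsymbol\Psi/c^*\mid\mathbf S]\big\|^2=\mathrm E|c|^{-2}\cdot\mathrm E|r_k|^{-2}\cdot\tilde{\mathrm E}\big\|\tilde{\mathrm E}[r_k^*\boldsymbol\Pi\boldsymbol\Psi\mid\mathbf S]\big\|^2.\tag{27}$$

After reweighting, $\{\log|c_l|\}_l$ is uniform on $[-L,L]^K$ and independent of $\boldsymbol\Xi$, whose law $\tilde P$ does not depend on $L$.

The matrix $\mathbf S$ is equivalent to $\mathbf U$, the sums $\log|r_l|+\log|c_l|$, and the phases of $r_lc_l$. These phases are independent of $(\boldsymbol\Xi,\{|c_l|\}_l)$ and can be dropped. By the Lemma, the inner conditional expectation in (27) tends to $\tilde{\mathrm E}[r_k^*\boldsymbol\Pi\boldsymbol\Psi\mid\mathbf U]=\mathbf v_o(\mathbf U)$.

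Since $\mathrm E|r_k|^{-2}\,\tilde{\mathrm E}\|\mathbf v_o(\mathbf U)\|^2=J_n$, equations (26) and (27) yield

$$\lim_{L\to\infty}\lim_{L'\to\infty}\frac{\mathrm E\|\bar{\boldsymbol\ell}\|^2}{m\,\mathrm E|c|^{-2}}=J_n.\tag{28}$$

In particular, $\mathcal I$ is nonsingular when $L$, and then $L'$, are large.

*Step 5: the loss.* Fix $L$ and $L'$. For $\mathbf q=O(T^{-1/2})$ and $\mathbf e=\hat{\mathbf h}^k-\mathbf q$, equations (3) and (15) give

$$\frac{\mathrm{ISR}}{\mathrm{CRLB}}\ge(1-o(1))\,\frac{n(\kappa-1)\langle|c^t|^{-2}\rangle_t}{m}\cdot\frac{T\|\mathbf e\|^2}{(1+M\|\mathbf e\|)^2}.$$

The average $\langle|c^t|^{-2}\rangle_t$ tends to $\mathrm E|c|^{-2}$ in probability. The right-hand side increases with $\|\mathbf e\|$ and reaches the truncation level $M$ at $\|\mathbf e\|=O(T^{-1/2})$. The last denominator therefore changes the truncated loss by $o(1)$, uniformly in $\mathbf e$.

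Apply (T2) to the truncated quadratic loss and let $M\to\infty$. By (25), the $\liminf$ version of (16) is at least

$$n(\kappa-1)\,\frac{m\,\mathrm E|c|^{-2}}{\mathrm E\|\bar{\boldsymbol\ell}\|^2}.$$

By (28), it is at least $n(\kappa-1)/J_n$.

### Upper bound in (a)

Fix $M$ and $\varepsilon>0$. For each $k$, approximate $\mathbf v_o^k(\mathbf U)$ in $L^2(\tilde P)$ by a smooth function with compact support in the manifold of the matrices $\mathbf U$. Apply $\boldsymbol\Pi^k$ and extend the result by (9). Then multiply it by a smooth compactly supported cutoff in $\{\log\|\mathbf y^l\|\}_l$.

These operations preserve (4). If the cutoff equals one on a sufficiently large set, we obtain a smooth compactly supported field with

$$\mathrm E\big\|\mathbf v^k(\boldsymbol\Xi\operatorname{diag}\mathbf c)-\mathbf v_o^k(\boldsymbol\Xi)/c_k^*\big\|^2\le\varepsilon^2\qquad\text{whenever all }|c_l|\in[1/M,M].$$

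Integration by parts and the projection property of $\mathbf v_o^k$ give

$$n\mu^{k,t}=\frac{\mathrm E[(\boldsymbol\Psi^k)^H\mathbf v^k(\mathbf S^t)]}{c^{k,t}}=\frac{J_n^k}{(\sigma^{k,t})^2}+O(\varepsilon),\qquad n\tau^{k,t}=\frac{J_n^k}{(\sigma^{k,t})^2}+O(\varepsilon).$$

Thus both $\mathbf H^k$ and $\boldsymbol\Sigma^k$ equal $(J_n^k/n)\langle\mathbf C^{k,t}/(\sigma^{k,t})^2\rangle_t+O(\varepsilon)$, uniformly over $\mathcal M(M,\delta)$. For small $\varepsilon$, the inverses $(\mathbf H^k)^{-1}$ are bounded.

Take $\delta_0$ from Proposition 3(b) and let $\delta\le\delta_0/4$. Define $\hat{\mathbf h}$ as the zero of $\mathbf G$ in the ball $\|\mathbf h\|\le\delta_0/2$ if there is exactly one, and as $\mathbf 0$ otherwise. Proposition 3 applies along every sequence of mixtures in $\mathcal M(M,\delta)$, including one that approaches the supremum in (16). The truncated loss is bounded and continuous, so (13) and (15) give

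$$\limsup_{N\to\infty}\sup_{\mathcal M(M,\delta)}\mathrm E\min\left\{\frac{\mathrm{ISR}^k}{\mathrm{CRLB}^k},M\right\}\le\frac{n(\kappa^k-1)}{J_n^k}+O(\varepsilon).$$

Since $\varepsilon$ is arbitrary, (17) follows. Proposition 2(a) gives $R^k>1$.

### Proof of (b)

If $n$ does not tend to infinity, it is constant along a subsequence, and (a) gives $R^k>1$.

If $n\to\infty$, fix $n_0\ge3$. Cut each block into $\lfloor n/n_0\rfloor$ pieces of length $n_0$ and discard the remainder. The pieces form a CSV mixture with the same block averages, and they contain $(1-o(1))N$ samples. By (a), $R^k\le n_0(\kappa^k-1)/J_{n_0}^k$. Letting $n_0\to\infty$ and using Proposition 2(c) gives $R^k\le1$. ∎

## References

[1] Z. Koldovský, V. Kautský, P. Tichavský, J. Čmejla, and J. Málek, "Dynamic independent component/vector analysis: Time-variant linear mixtures separable by time-invariant beamformers," *IEEE Trans. Signal Process.*, vol. 69, pp. 2158–2173, 2021.

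[2] V. Kautský, Z. Koldovský, P. Tichavský, and V. Zarzoso, "Cramér-Rao bounds for complex-valued independent component extraction: Determined and piecewise determined mixing models," *IEEE Trans. Signal Process.*, vol. 68, pp. 5230–5243, 2020.

[3] Z. Koldovský, V. Kautský, and P. Tichavský, "Double nonstationarity: Blind extraction of independent nonstationary vector/component from nonstationary mixtures—Algorithms," *IEEE Trans. Signal Process.*, vol. 70, pp. 5102–5116, 2022.

[4] V. Kautský, Z. Koldovský, and T. Adalı, "Double nonstationarity: Blind extraction of independent nonstationary vector/component from nonstationary mixtures—Performance analysis," *IEEE Trans. Signal Process.*, 2024, doi:10.1109/TSP.2024.3407162.

[5] J. Čmejla, Z. Koldovský, V. Kautský, and T. Adalı, "Dynamic independent component extraction with blending mixing vector: Lower bound on mean interference-to-signal ratio," arXiv:2212.01178, 2022.

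[6] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, pp. 1–32, 1948.

[7] F. Bachoc, C. Muehlmann, K. Nordhausen, and J. Virta, "Large-sample properties of non-stationary source separation for Gaussian signals," arXiv:2209.10176, 2022.

[8] S. Amari and J.-F. Cardoso, "Blind source separation—Semiparametric statistical approach," *IEEE Trans. Signal Process.*, vol. 45, pp. 2692–2700, 1997.

[9] M. Kawanabe and K.-R. Müller, "Estimating functions for blind separation when sources have variance dependencies," *J. Mach. Learn. Res.*, vol. 6, pp. 453–482, 2005.

[10] E. J. G. Pitman, "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, vol. 30, pp. 391–421, 1939.

[11] G. Chamberlain and M. J. Moreira, "Decision theory applied to a linear panel data model," *Econometrica*, vol. 77, pp. 107–133, 2009.

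[12] X. Zhang, "An entropy-adjusted invariant likelihood for incidental parameters," arXiv:2611.31707, 2026.

[13] J. Kiefer and J. Wolfowitz, "Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters," *Ann. Math. Statist.*, vol. 27, pp. 887–906, 1956.

[14] I. Kotlarski, "On characterizing the normal distribution by Student's law," *Biometrika*, vol. 53, pp. 603–606, 1966.

[15] D. Pollard, "A note on insufficiency and the preservation of Fisher information," arXiv:1107.3797, 2011.

[16] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.
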